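# A short proof of the thickness bound for approximate full-conformal prediction in an RKHS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Razafindrakoto, Celisse and Lacaille use influence functions to build a computable region that contains the full-conformal prediction-region of a regularized kernel predictor. Their main theorem bounds the excess volume of this region, called its thickness. We give a short, self-contained proof of that theorem, for the same region and under the same assumptions. One linear identity controls the error on the predictor, and one use of the pigeonhole principle turns this control into a volume bound. The resulting inequality has explicit constants and holds for every sample size and every regularization parameter.

**Keywords:** conformal prediction, RKHS, influence function, thickness, pigeonhole principle

## 1 State of the art

Full-conformal prediction (Vovk et al., 2022) accepts or rejects a candidate output $y$ after retraining the predictor with $y$ as the missing label. For real-valued outputs, this means a continuum of training problems. Data splitting avoids them but trains on fewer observations (Papadopoulos, 2008). Exact computations exist for special predictors, such as kernel ridge regression (Burnaev and Nazarov, 2016) and the Lasso (Lei, 2019).

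Another option is to train once and approximate the effect of retraining. Ndiaye (2022) and Lee and Zhang (2025) enlarge the scores by stability margins, so that the computed region contains the full-conformal one. Martinez et al. (2023) use influence functions (IF) in classification. Containment alone does not control the excess volume, which may be large in general (Liang and Barber, 2023, Section 3.2).

Razafindrakoto, Celisse and Lacaille (2026a), hereafter RCL, combine influence functions with margins. Their main theorem (RCL, Section 5.3) bounds the excess volume at the rate $\min\{\lambda^{-3}n^{-2},(\lambda n)^{-1}\}$, where $\lambda$ is the regularization parameter. Theirs is the only proof we know, since their multi-task sequel (2026b) uses a stability-based approximation. It has two stages.

- The predictor is viewed as a function of the sample weights and extended to slightly negative weights. It is shown to be smooth by the inverse function theorem, and then differentiated twice.
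- Two separate volume lemmas give the two rates. The second one inverts $2n+1$ monotone maps, sorts the resulting endpoints, and examines five configurations.

The present proof needs none of these constructions. For the first stage, the true increment of the predictor and its approximation solve two linear equations with the same right-hand side. For the second stage, we do not determine the shape of any region. We only show that two wrongly accepted candidates whose residuals have the same sign are close to each other. Both rates follow from this one inequality.

Several ingredients are borrowed. The region, and the idea of exploiting the slow variation of the approximate predictor in $y$, are due to RCL. Ashouritaklimi et al. (2026) use a similar Lipschitz property to show that certain conformal regions are intervals. The containment argument is that of Ndiaye (2022). Averaging the Hessian along a segment is a classical device, used for influence functions by Giordano et al. (2019), who build on Clarke (1983); see also Koh et al. (2019) for errors of order $\lambda^{-3}$. The pigeonhole step resembles the usual proof that order statistics are 1-Lipschitz. Our contribution is the two-point inequality of Lemma 3 and its use to obtain both rates with no condition on $\lambda n$.

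Section 2 defines the regions. Section 3 states the two-point inequality for a generic approximation, and Section 4 applies it to the IF-based one. The proofs are in the appendices and use no result of RCL.

## 2 Conformal prediction

This section introduces the exact region (Section 2.1) and its approximations (Section 2.2).

### 2.1 Full-conformal prediction

Let $\mathcal Y\subseteq\mathbb R$ be a Borel set, $\alpha\in(0,1)$ and $m:=n+1$. One observes $(X_1,Y_1),\dots,(X_n,Y_n)\in\mathcal X\times\mathcal Y$ and a new input $X_m$. For a candidate $y\in\mathcal Y$, put $Y_i^y:=Y_i$ for $i\le n$ and $Y_m^y:=y$. Let $\hat f_y$ be the predictor trained on $(X_i,Y_i^y)_{i\le m}$.

**Definition 1 (Full-conformal region).** With the scores $S_i(y):=|Y_i^y-\hat f_y(X_i)|$, set
$$
\hat\pi(y):=\frac{1+\mathrm{Card}\{i\le n: S_i(y)\ge S_m(y)\}}{m},
\qquad \widehat C:=\{y\in\mathcal Y:\hat\pi(y)>\alpha\}.
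$$

Suppose that $(X_i,Y_i)_{i\le m}$ are exchangeable and that training does not depend on their order. Then (Vovk et al., 2022, Section 2.2.5)
$$
1-\alpha\le\mathbb P[Y_m\in\widehat C]\le1-\alpha+1/m, \tag{1}
$$
where the upper bound also requires $S_1(Y_m),\dots,S_m(Y_m)$ to be almost surely distinct. Only Corollary 7 uses this fact. All other statements hold for every fixed data set.

### 2.2 Approximations

**Definition 2 (Approximate region and thickness, RCL).** Given approximate predictors $\tilde f_y$ and margins $\tau_i(y)\ge0$, put $\widetilde S_i(y):=|Y_i^y-\tilde f_y(X_i)|$ and
$$
\tilde\pi(y):=\frac{1+\mathrm{Card}\{i\le n:\widetilde S_i(y)+\tau_i(y)\ge\widetilde S_m(y)-\tau_m(y)\}}{m}.
$$
The approximate region is $\widetilde C:=\{y\in\mathcal Y:\tilde\pi(y)>\alpha\}$. Its *thickness* $\mathrm{THK}$ is the Lebesgue measure of $\widetilde C\setminus\widehat C$.

## 3 Bounding the thickness of a generic approximation

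This section contains the geometric part of the argument, which involves neither the loss nor the kernel. The variation of the approximate predictor between two candidates is measured by
$$
\omega(y,y'):=\max_{i\le m}|\tilde f_y(X_i)-\tilde f_{y'}(X_i)|.
$$

**Lemma 3 (Two-point inequality).** *Assume that, for all $y\in\mathcal Y$ and $i\le m$,*
$$
2\,|\hat f_y(X_i)-\tilde f_y(X_i)|\le\tau_i(y)\le T. \tag{2}
$$
*Then $\widehat C\subseteq\widetilde C$. Moreover, $\widetilde C\setminus\widehat C$ splits into two sets $G_+$ and $G_-$ such that any $y,y'$ in the same set satisfy*
$$
|y-y'|\le3T+2\,\omega(y,y').
$$

Appendix A gives the proof. The measure of a subset of $\mathbb R$ is at most its diameter, so it remains only to estimate $T$ and $\omega$.

## 4 Bounding the thickness for a very smooth loss-function

We now turn to the setting of RCL. Section 4.1 describes the IF-based approximation, Section 4.2 checks that it satisfies (2), and Section 4.3 states the main theorem.

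### 4.1 Predictor and IF-based approximation

Let $\mathcal H$ be an RKHS on $\mathcal X$ with kernel $\kappa_{\mathcal H}$ and norm $\|\cdot\|$. Write $k_i:=\kappa_{\mathcal H}(X_i,\cdot)$ and $K_{ij}:=\langle k_i,k_j\rangle$, so that $f(X_i)=\langle f,k_i\rangle$ and $|f(X_i)|\le\sqrt{K_{ii}}\,\|f\|$. For a loss $\ell:\mathcal Y\times\mathbb R\to\mathbb R$ and $\lambda>0$, the predictor $\hat f_y$ minimizes
$$
R_y(f):=\frac1m\sum_{i=1}^m\ell\big(Y_i^y,f(X_i)\big)+\lambda\|f\|^2
$$
over $\mathcal H$. Primes on $\ell$ denote derivatives in its second argument.

**Assumption (Smooth).** For each $y\in\mathcal Y$, the function $\ell(y,\cdot)$ is convex and three times differentiable, $\ell'(y,\cdot)$ is $\beta_2$-Lipschitz, and $|\ell'''(y,\cdot)|\le\xi$.

Thus $0\le\ell''\le\beta_2$, and $\ell''(y,\cdot)$ is $\xi$-Lipschitz. The minimizer $\hat f_y$ exists and is unique (Appendix B.1). The gradient and Hessian of $R_y$ are
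$$
\begin{aligned}
\nabla R_y(f)&=\frac1m\sum_{i=1}^m\ell'\big(Y_i^y,f(X_i)\big)\,k_i+2\lambda f,\\
H_y(f)&=\frac1m\sum_{i=1}^m\ell''\big(Y_i^y,f(X_i)\big)\,k_i\otimes k_i+2\lambda\,\mathrm{Id}\ \succeq\ 2\lambda\,\mathrm{Id}.
\end{aligned} \tag{3}
$$

Fix a reference output $z\in\mathcal Y$, and put $H:=H_z(\hat f_z)$ and
$$
d(y):=\ell'\big(y,\hat f_z(X_m)\big)-\ell'\big(z,\hat f_z(X_m)\big),
$$
$$
r(y):=\frac{\sqrt{K_{mm}}\,|d(y)|}{2\lambda m},\qquad
b:=\frac{\beta_2K_{mm}}{\lambda m},\qquad
M:=\frac1m\sum_{i=1}^mK_{ii}^{3/2}.
$$

**Definition 4 (IF-based region, RCL).** From now on, $\widetilde C$ is the region of Definition 2 with
$$
\tilde f_y:=\hat f_z-\frac{d(y)}m\,H^{-1}k_m, \tag{4}
$$
$$
\tau_i(y):=\sqrt{K_{ii}}\,\min\Big\{\frac{\xi M}{2\lambda}(1+b)^2r(y)^2+2b(1+b)\,r(y),\ \ 2r(y)\Big\}. \tag{5}
$$

These are exactly the predictor $\tilde f^{\mathrm{IF}}_{\lambda;D^y}$ and the margins $\widehat\tau^{(2)}_{\lambda;i}(y)$ of RCL for the absolute-residual score, which is the score of their theorem. Appendix B.1 matches the notations.

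### 4.2 Quality of the IF-based predictor

**Proposition 5.** *Under (Smooth), for every $y\in\mathcal Y$,*
$$
\|\hat f_y-\tilde f_y\|\le\min\Big\{\frac{\xi M}{4\lambda}\,r(y)^2+\frac b2\,r(y),\ \ r(y)\Big\}.
$$
*In particular, $2|\hat f_y(X_i)-\tilde f_y(X_i)|\le\tau_i(y)$ for every $i\le m$.*

The proof is in Appendix B.2. The error is at most half of the margin that RCL allow for it, as (2) requires.

### 4.3 Quality of the IF-based prediction-region

The remaining hypotheses of RCL's theorem make the margins bounded and $\tilde f_y$ Lipschitz in $y$.

**Assumption (Bounded).** Each $\ell(y,\cdot)$ is $\rho$-Lipschitz, and $\kappa_{\mathcal H}(x,x)\le\kappa^2$ for all $x\in\mathcal X$.

**Assumption (Label).** For each $u$, the function $y\mapsto\ell'(y,u)$ is $\beta_1$-Lipschitz.

All constants in the three assumptions are positive and finite. Set
$$
\varepsilon:=\frac{\kappa^2}{\lambda(n+1)},\qquad
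A:=\frac{\kappa^6\rho^2\xi}{\lambda^3(n+1)^2},\qquad
T:=\sup_{y\in\mathcal Y}\max_{i\le m}\tau_i(y).
$$

**Theorem 6 (Thickness).** *Assume (Smooth), (Bounded) and (Label). For every $n\ge1$, $\lambda>0$, $z\in\mathcal Y$ and $\alpha\in(0,1)$, one has $\widehat C\subseteq\widetilde C$ and*
$$
\mathrm{THK}\le6T+\min\{4\rho\varepsilon,\ 16\beta_1\rho\varepsilon^2\}. \tag{6}
$$
*Consequently,*
$$
\mathrm{THK}\le\min\left\{\frac{12\,\kappa^6\rho^2\xi}{\lambda^3(n+1)^2}+\frac{(16\beta_1+24\beta_2)\,\kappa^4\rho}{\lambda^2(n+1)^2},\ \ \frac{16\,\kappa^2\rho}{\lambda(n+1)}\right\}. \tag{7}
$$

Appendix B.3 contains the proof.

*Comparison with the original statement.* RCL's theorem asserts that
$$
\mathrm{THK}\le
\begin{cases}
\min\{O(6A),\,O(12\rho\varepsilon)\}&\text{if }\lambda(n+1)>\kappa^2\beta_1/2,\\
O(\rho\varepsilon)&\text{otherwise.}
\end{cases}
$$
Both cases follow from (7). Its second entry is $16\rho\varepsilon$, and its first entry equals
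$$
\Big(12+\frac{(16\beta_1+24\beta_2)\lambda}{\kappa^2\rho\,\xi}\Big)A,
$$
which is $O(A)$ when $\lambda$ is bounded above. This convention on $\lambda$ is implicit in RCL, whose proof absorbs $\lambda^{-2}$ into $\lambda^{-3}$. It is also necessary: Appendix C shows that the bound $O(A)$ fails as $\lambda\to\infty$. Inequality (7) itself needs no such convention.

The numerical factors in RCL's statement are recovered too. If $\lambda\to0$ and $\lambda n\to\infty$, then (6) and the estimate (9) on $T$ give $\mathrm{THK}\le(1+o(1))\min\{3A,12\rho\varepsilon\}$.

Finally, RCL obtain the faster rate with a factor $(1-\beta_1\varepsilon)^{-1}$. This requires $\beta_1\varepsilon<1$, whereas their stated threshold gives only $\beta_1\varepsilon<2$. Theorem 6 has no threshold, so it covers the intermediate range as well.

**Corollary 7 (Coverage).** *Under the assumptions of Theorem 6, if $(X_i,Y_i)_{i\le m}$ are exchangeable, then $\mathbb P[Y_m\in\widetilde C]\ge1-\alpha$. Suppose also that the scores $S_i(Y_m)$ are almost surely distinct, and that $Y_m$ has a conditional density bounded by $c$ given the observations. Then, with $B$ the right-hand side of (7),*
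$$
\mathbb P[Y_m\in\widetilde C]\le1-\alpha+\frac1{n+1}+cB.
$$

See Appendix B.4 for the proof.

## Appendix A. General case: proof of Lemma 3

By (2) and the triangle inequality, $|S_i(y)-\widetilde S_i(y)|\le\tau_i(y)/2\le T/2$. Every index counted in $\hat\pi(y)$ is therefore counted in $\tilde\pi(y)$, so $\widehat C\subseteq\widetilde C$.

Let $e(y):=y-\tilde f_y(X_m)$, so that $\widetilde S_m=|e|$. Let $G_+$ and $G_-$ be the parts of $\widetilde C\setminus\widehat C$ on which $e\ge0$ and $e<0$, respectively. Take $y,y'$ in the same part, labelled so that $\widetilde S_m(y)\ge\widetilde S_m(y')$.

Since $\tilde\pi(y)>\alpha\ge\hat\pi(y')$, some index $i\le n$ is counted in $\tilde\pi(y)$ but not in $\hat\pi(y')$. These two facts give, respectively,
$$
\widetilde S_m(y)\le\widetilde S_i(y)+2T
\qquad\text{and}\qquad
\widetilde S_m(y')\ge\widetilde S_i(y')-T.
$$
As $e(y)$ and $e(y')$ have the same sign, subtracting yields
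$$
|e(y)-e(y')|=\widetilde S_m(y)-\widetilde S_m(y')\le3T+\widetilde S_i(y)-\widetilde S_i(y')\le3T+\omega(y,y').
$$
The definition of $e$ gives $|y-y'|\le|e(y)-e(y')|+\omega(y,y')$, which completes the proof. ∎

## Appendix B. Concerning very smooth loss-functions

### B.1 Preliminary properties

*Existence of the predictor.* The risk $R_y$ is continuous and strictly convex. It is coercive because each loss term is bounded below by an affine function. Projecting orthogonally onto the finite-dimensional space $\mathrm{span}(k_1,\dots,k_m)$ preserves every $f(X_i)$ and does not increase $\|f\|$. Hence $R_y$ has a unique minimizer, and $\nabla R_y(\hat f_y)=0$.

*Agreement with RCL's definitions.* This check only translates notation. The absolute-residual score has Lipschitz constant $\gamma=1$, so RCL's margins are
$$
\sqrt{K_{ii}K_{mm}}\,\min\Big\{\frac{\rho^{(2)}}{\lambda^3m^2},\frac{2\rho^{(1)}}{\lambda m}\Big\},
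\qquad
\rho^{(2)}=\frac\xi2\sqrt{K_{mm}}\,M\,(\tilde\rho^{(1)})^2+2\lambda K_{mm}\beta_2\,\tilde\rho^{(1)},
$$
where $\rho^{(1)}=|d(y)|/2$ and $\tilde\rho^{(1)}=(1+b)\rho^{(1)}$. Substitution gives (5).

Their predictor is (4) with $H^{-1}k_m$ replaced by $v=\sum_ia_ik_i$. Here $a=N^+K_{\bullet,m}$, and $N_{ij}=\langle Hk_i,k_j\rangle$ is the Hessian in coordinates. As $H$ is positive definite, the symmetric matrices $N$ and $K$ have the same null space, hence the same range. Thus $Na=K_{\bullet,m}$, which says that $Hv-k_m$ is orthogonal to every $k_j$. By (3), it also lies in their span. So $v=H^{-1}k_m$.

### B.2 Proof of Proposition 5

Write $r=r(y)$ and $\Delta:=\hat f_y-\hat f_z$. Since $\nabla R_z(\hat f_z)=0$, formula (3) gives
$$
g:=\nabla R_y(\hat f_z)=\frac{d(y)}m\,k_m,\qquad\|g\|=2\lambda r.
$$
Let $\bar H:=\int_0^1H_y(\hat f_z+t\Delta)\,dt$. The fundamental theorem of calculus gives $0=\nabla R_y(\hat f_y)=g+\bar H\Delta$, while (4) reads $0=g+H(\tilde f_y-\hat f_z)$. Therefore
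$$
\hat f_y-\tilde f_y=(H^{-1}-\bar H^{-1})\,g=H^{-1}(H-\bar H)\,\Delta. \tag{8}
$$

By (3), the self-adjoint operators $H^{-1}$ and $\bar H^{-1}$ lie between $0$ and $\mathrm{Id}/(2\lambda)$. So each of them, and also their difference, has norm at most $1/(2\lambda)$. It follows that $\|\Delta\|\le r$ and, by the first equality in (8), that $\|\hat f_y-\tilde f_y\|\le r$.

Next, $\|k_i\otimes k_i\|_{\rm op}=K_{ii}$ and $|\Delta(X_i)|\le\sqrt{K_{ii}}\,r$. Since $\ell''$ is $\xi$-Lipschitz in its second argument and takes values in $[0,\beta_2]$,
$$
\|H_y(\hat f_z+t\Delta)-H_y(\hat f_z)\|_{\rm op}\le t\,\xi Mr,
\qquad
\|H_y(\hat f_z)-H\|_{\rm op}\le\frac{\beta_2K_{mm}}m=\lambda b.
$$
Integrating in $t$ gives $\|H-\bar H\|_{\rm op}\le\xi Mr/2+\lambda b$. The second equality in (8) then yields
$$
\|\hat f_y-\tilde f_y\|\le\frac1{2\lambda}\Big(\frac{\xi Mr}2+\lambda b\Big)r.
$$
The last claim of the proposition follows from $|f(X_i)|\le\sqrt{K_{ii}}\,\|f\|$ and comparison with (5). ∎

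### B.3 Proof of Theorem 6

*Size of the margins.* Since $|\ell'|\le\rho$, we have $\kappa\,r(y)\le\rho\varepsilon$. Also $M\le\kappa^3$ and $b\le\beta_2\varepsilon$. Hence (5) gives
$$
T\le\min\Big\{\frac A2(1+b)^2+2b(1+b)\rho\varepsilon,\ \ 2\rho\varepsilon\Big\}\le2A+4\beta_2\rho\varepsilon^2. \tag{9}
$$
For the last step, use the first entry of the minimum if $b\le1$, and $2\rho\varepsilon\le2b\rho\varepsilon$ if $b>1$.

*Variation of the predictor.* By (4) and $|\langle H^{-1}k_m,k_i\rangle|\le\kappa^2/(2\lambda)$,
$$
2\,\omega(y,y')\le\varepsilon\,|d(y)-d(y')|\le\varepsilon\min\{2\rho,\ \beta_1|y-y'|\}.
$$

*Conclusion.* By Proposition 5, Lemma 3 applies. Thus $\widehat C\subseteq\widetilde C$, and any $y,y'$ in the same set $G_\pm$ satisfy
$$
|y-y'|\le3T+\varepsilon\min\{2\rho,\ \beta_1|y-y'|\}.
$$
The first entry of the minimum gives $|y-y'|\le3T+2\rho\varepsilon\le8\rho\varepsilon$. Inserting this into the second entry gives $|y-y'|\le3T+8\beta_1\rho\varepsilon^2$. Each of $G_+$ and $G_-$ therefore has diameter at most $3T+\min\{2\rho\varepsilon,8\beta_1\rho\varepsilon^2\}$, which proves (6). Combining (6) with (9) proves (7). ∎

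The sets involved are Borel. Indeed, $d$ is continuous, hence so are $\tilde f_y$ and $\tau_i(y)$ as functions of $y$. The bound $\|\Delta\|\le r$ of Appendix B.2 holds for every $z$, so $y\mapsto\hat f_y$ is Lipschitz by (Label).

### B.4 Proof of Corollary 7

Since $\widehat C\subseteq\widetilde C$,
$$
\mathbb P[Y_m\in\widetilde C]=\mathbb P[Y_m\in\widehat C]+\mathbb P[Y_m\in\widetilde C\setminus\widehat C].
$$
The first term is controlled by (1). Under the density assumption, conditioning on the observations bounds the second by $c\,\mathbb E[\mathrm{THK}]\le cB$. ∎

## Appendix C. An example with the Logcosh loss

This example shows that (7) must contain a term of order $\lambda^{-2}n^{-2}$. Take $\mathcal Y=\mathbb R$, the constant kernel $1$, and $\ell(y,u)=\log\cosh(y-u)$. The assumptions hold with $\kappa=\rho=\beta_1=\beta_2=\xi=1$. Let $Y_1=\dots=Y_n=1$, $z=0$, $\lambda\ge1$ and $\alpha\ge1/m$.

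Each $\hat f_y$ is a constant, and $\nabla R_y(\hat f_y)=0$ gives $|\hat f_y|\le1/2$. Let $y>1$. Then $S_m(y)>S_i(y)$ for every $i\le n$, so $y\notin\widehat C$. Moreover,
$$
|d(y)|\ge\tanh(1-\hat f_0)-\tanh(-\hat f_0)\ge\cosh^{-2}(3/2)>1/6.
$$
As $b=1/(\lambda m)\le1$, formula (5) gives $\tau_i(y)\ge2b\,r(y)\ge1/(6\lambda^2m^2)$ for all $i\le m$. Since $\widetilde S_m(y)-\widetilde S_i(y)\le y-1$, we get $y\in\widetilde C$ whenever $y-1\le1/(3\lambda^2m^2)$. Hence
$$
\mathrm{THK}\ge\frac1{3\lambda^2(n+1)^2}=\frac{\lambda A}3.
$$
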